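# Safe Non-Stochastic Control of Control-Affine Systems: Optimal Dynamic Regret in Terms of the Distance to the Comparator

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep a control-affine system safe under bounded, unpredictable noise, a controller must choose each input from a convex set that changes at every step. Zhou, Song, and Tzoumas proved a dynamic regret bound of $O(\sqrt T(1+C_T+S_T))$ for this problem, where $C_T$ is the comparator's path length and $S_T$ measures the variation of the sets. In the same setting, we give an algorithm with regret $O(\sqrt{(1+P_T)\mathcal E_T})$. Here $P_T\le C_T$ omits the motion that the constraints force on the comparator, and $\mathcal E_T=O(T)$ is the $L\log L$ norm of the distances between the applied inputs and the comparator. The dependence on these distances is optimal in a strong sense: up to a universal constant, one algorithm attains every guarantee formed from a path-length term and a convex distance penalty that any controller can attain. Without knowing the curvature, it achieves the minimax rate $T^{(q-1)/(2q-1)}(1+P_T)^{q/(2q-1)}$ for uniformly convex losses of every degree $q\ge2$, and $O(\log T+T^{1/3}P_T^{2/3})$ for strongly convex losses. It also has a best-of-both-worlds guarantee under mixed stochastic and non-stochastic noise. No bound depends on the dimension.

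## I. Introduction

A robot that flies among obstacles has to stay safe at every instant, whatever the wind does. Zhou, Song, and Tzoumas [1] model this task as Online Convex Optimization (OCO) over a moving set of safe inputs. Their algorithm, Safe-OGD, has dynamic regret $O(\sqrt T(1+C_T+S_T))$. Three challenges stand in the way of a sharper guarantee.

*Challenge I: Forced Motion.* The safe set depends on the noisy state and on the obstacles, so it can move by a constant amount at every step. Every safe comparator may then have path length $C_T=\Omega(T)$, which makes bounds in terms of $C_T$ vacuous.

*Challenge II: Unknown Difficulty.* Worst-case bounds treat the controller as if it were always a full diameter away from the comparator. Curved losses and random noise can make the problem much easier. The controller does not know in advance whether they will, or at which steps.

*Challenge III: Nonlinear Safety Corrections.* Recent analyses exploit curvature by writing the comparator as an average of piecewise-constant sequences. A comparator that is pushed by the constraints evolves through projections, which do not commute with averages.

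Existing methods address the first challenge at the worst-case rate [3], [4], or exploit curvature while paying for all of $C_T$ [5]–[8].

**Contributions.** We give an algorithm, Anchored-OGD, that meets the three challenges together.

*a) Approach.* The algorithm maintains *anchors*, which are nonlinear running averages of its own inputs. Around each anchor it runs gradient descent in balls of geometrically growing radii. The distance from an anchor to any comparator has controlled total variation (Lemma 2), and this makes it cheap to track the smallest adequate radius (Lemma 3).

*b) Generality.* The results cover both parts of [1, Theorem 1]: direct optimization of the inputs, and optimization of linearly parameterized policies. The main theorem requires no curvature.

*c) Performance Guarantees and Optimality.* Theorem 1 replaces the horizon $T$ by the cumulative distance $\mathcal E_T$ to the comparator. Theorem 2 shows that the dependence on the distances cannot be improved. Table I lists the consequences. Corollary 2 gives a best-of-both-worlds guarantee, a direction left open in [1].

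**Table I.** Order of the dynamic regret. Always $P_T\le C_T$ and $\mathcal E_T=O(T)$. The bound of [1] is $\sqrt T(1+C_T+S_T)$ in every row.

| Losses | Best earlier bound known to us | This paper |
|---|---|---|
| Convex | $\sqrt{T(1+P_T)}$, from [4] | $\sqrt{\mathcal E_T(1+P_T)}$ |
| Strongly convex | the above, or $\tilde O(1+T^{1/3}C_T^{2/3})$ [6]–[8] | $\log T+T^{1/3}P_T^{2/3}$ |
| Uniformly convex, degree $q>2$ | as for convex losses | $T^{\frac{q-1}{2q-1}}(1+P_T)^{\frac{q}{2q-1}}$ |

## II. Related Work

**Safe non-stochastic control.** The setting of [1] extends that of [2] from linear to control-affine systems. Both papers evaluate the comparator one step at a time from the controller's state, and so do we. Regret against whole counterfactual trajectories is a different criterion, studied under additional structure in [9]–[12].

**Dynamic regret with moving domains.** Zinkevich [13] introduced path-length bounds. Hall and Willett [3] replaced the path length by the deviation from given nonexpansive dynamics. Zhang, Lu, and Zhou [4] obtained the optimal square-root dependence on both quantities. Our $P_T$ is the Hall–Willett deviation when the dynamics are the projections onto the safe sets. With this choice, the method of [4] yields $O(\sqrt{T(1+P_T)})$, which we take as the baseline. A bound without $S_T$ also appears in [14, Theorem 2].

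**Curved losses.** Baby and Wang [5], [6] established the rate $\tilde O(1+T^{1/3}C_T^{2/3})$. Dimension-free bounds for strongly convex losses on general domains are given in [7], [8]. For instance, [8, Theorem 3] gives $O(\log T+T^{1/3}C_T^{2/3}\log^{4/3}T)$. The domain reductions used there [15], [16] can be applied to moving sets, but the bounds remain in terms of $C_T$.

**Distance-dependent bounds.** For a fixed comparator, bounds in terms of its distances from the iterates appear in [15], [17], and they imply fast stochastic rates [18]. For moving comparators, Jacobsen and Cutkosky [19] obtain bounds in terms of distances from the origin, up to logarithmic factors.

Several of our ingredients come from earlier work. Centering a learner at an average of past iterates is used in [15]. Our weights over radii combine multi-scale entropy and correction terms [20], [21] with a shifted entropy [22]. The outer aggregation is multi-rate Prod [23], used as in MetaGrad [17]. What we add is the nonlinear anchor, the tracking of radii around it, and the matching converse.

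## III. Problem Formulation

**Control-Affine Systems.** For a horizon $T\ge2$, consider

$$x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad t=1,\dots,T,\tag{1}$$

where $f$ and $g$ are known. Vector norms are Euclidean.

**Assumption 1 (Bounded Noise).** $\|w_t\|\le W$ for a known $W$. The noise may be chosen adaptively.

**Safety Constraints.** We require

$$x_t\in\mathcal S_t=\{x: L_{x,t}x\le l_{x,t}\},\qquad u_t\in\mathcal C_t=\{u: L_{u,t}u\le l_{u,t}\}.\tag{2}$$

The initial state is safe. Before choosing $u_t$, the controller knows $x_t$, $\mathcal C_t$, and $\mathcal S_{t+1}$. From them it computes the closed convex set $\mathcal U_t$ of safe inputs, recalled in Section IV-A.

**Assumption 2 (Safe Inputs).** Each $\mathcal U_t$ is nonempty and has diameter at most a known $D>0$.

**Control Performance Metric.** Given the loss $c_t(x_{t+1},u_t)$, write $c_t(u)=c_t(f(x_t)+g(x_t)u+w_t,u)$.

**Assumption 3 (Convex Losses).** Each $c_t(u)$ is convex. After acting, the controller obtains a subgradient $\nabla_t$ at $u_t$, and $\|\nabla_t\|\le G$ for a known $G>0$.

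Apart from the knowledge of $D$ and $G$, these are the properties used in the proof of [1, Theorem 1].

**Definition 1 (Dynamic Regret [1]).** A *comparator* is any sequence $u_t^\star\in\mathcal U_t$, possibly chosen in hindsight. The dynamic regret against it is

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(c_t(u_t)-c_t(u_t^\star)\big).\tag{3}$$

Let $\Pi_t$ be the projection onto $\mathcal U_t$. The comparator's *distance* from the applied input and its *unforced motion* are

$$e_t=\|u_t-u_t^\star\|,\qquad \delta_t=\|u_{t+1}^\star-\Pi_{t+1}(u_t^\star)\|.\tag{4}$$

Both are at most $D$. We set $\mathcal U_{T+1}=\mathcal U_T$ and $u^\star_{T+1}=u_T^\star$, so that $\delta_T=0$.

**Problem 1.** Choose the inputs online so that (2) always holds and (3) is small for all comparators simultaneously.

Throughout, $a\lesssim b$ means that $a\le cb$ for a universal numerical constant $c$. We do not optimize these constants.

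## IV. Algorithm for Safe Non-Stochastic Control

We recall the safe sets (Section IV-A), present the algorithm (Section IV-B), and extend it to linear policies (Section IV-C). Proofs are in the Appendix.

### A. Preliminaries: Safe Input Sets

Fix $\alpha\in(0,1]$. Using discrete-time control barrier functions [24], the authors of [1] define

$$\mathcal U_t=\big\{u\in\mathcal C_t:\ l_{x,t+1}-L_{x,t+1}(f(x_t)+g(x_t)u)-\|L_{x,t+1}\|W\mathbf 1\ge(1-\alpha)(l_{x,t}-L_{x,t}x_t)\big\}.\tag{5}$$

If $x_t\in\mathcal S_t$, the right side is nonnegative. Hence every $u_t\in\mathcal U_t$ gives $x_{t+1}\in\mathcal S_{t+1}$ for all admissible noise.

### B. Anchored-OGD: The Basic Algorithm

Let $h_t=\nabla_t/G$. For $\beta,\rho>0$, define

$$\gamma_{\beta,\rho}(s)=\min\Big\{1,\ \frac{\log_2(2+s/\rho)}{\beta}\Big\}.\tag{6}$$

A triple $(\beta,\rho,\gamma)$ is *admissible* if $\beta$ is a positive integer, $\rho>0$, and $\gamma:[0,\infty)\to(0,1]$ is concave, nondecreasing, and at least $\gamma_{\beta,\rho}$. Its *penalty* is $\phi(s)=s\gamma(s)$.

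**Trackers.** Given an admissible triple, let $r_j=2^j\rho$. Let $J$ be the least integer $j\ge0$ such that $r_j\ge D$ or $j=\beta$. For $0\le j\le J$, put

$$\phi_j=\phi(r_j),\qquad \eta_j=\frac{\gamma(r_j)}{9r_j},\qquad \pi_j=8^{-j}.$$

A *tracker* stores an anchor $y_t$, points $z_{t,0},\dots,z_{t,J}$, and a probability vector $p_t$. It starts at a step $\tau$ from an anchor $y_\tau\in\mathcal U_\tau$, with $z_{\tau,j}=y_\tau$ and $p_\tau=(1,0,\dots,0)$. At step $t$ it proposes $v_t=\sum_jp_{t,j}z_{t,j}$.

Once the applied input $u_t$, the vector $h_t$, and the set $\mathcal U_{t+1}$ are known, the tracker updates

$$y_{t+1}=\Pi_{t+1}\Big(y_t+\frac{\gamma(\|u_t-y_t\|)}{\beta}(u_t-y_t)\Big),\tag{7}$$

$$z_{t+1,j}=\Pi_{\mathcal B(y_{t+1},r_j)}\Big(\Pi_{t+1}\big(z_{t,j}-\tfrac{r_j}{\beta}h_t\big)\Big),\tag{8}$$

$$p_{t+1,j}=\big[(p_{t,j}+\pi_j)\exp\big(\eta_j(\nu_t-\ell_{t,j})\big)-\pi_j\big]_+ .\tag{9}$$

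Here $\mathcal B(y,r)$ is the closed ball of radius $r$ around $y$, and

$$\ell_{t,j}=\langle h_t,z_{t,j}-y_t\rangle+2\phi_j .$$

The scalar $\nu_t$ makes $p_{t+1}$ sum to one. It exists because the sum is continuous and nondecreasing in $\nu_t$, and ranges from $0$ to $\infty$.

**The pool of trackers.** Let $I=\lceil\frac12\log_2T\rceil$, so that $T\le4^I<4T$. For each $i\in\{0,\dots,I\}$ and $k\in\{0,\dots,2I\}$ we run two trackers, each with a rate $\lambda$.

- The *logarithmic tracker* uses $\beta=2^i$, $\rho=2^{-k}D$, and $\gamma=\gamma_{\beta,\rho}$ throughout. Its rate is $\lambda=\gamma(D)/D$.
- The *quadratic tracker* has rate $\lambda=2^{-k}/D$ and runs in epochs $m=0,\dots,i$. Epoch $m$ uses $\beta=2^m$, $\rho=2^{-m}/\lambda$, and $\gamma(s)=\min\{1,2^{-m}+\lambda s\}$. Each epoch $m<i$ lasts $16\cdot4^m$ steps, unless the horizon ends first. Epoch $i$ takes the remaining steps. A new epoch restarts the tracker from its current anchor.

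All these triples are admissible, since $\log_2(2+x)\le1+x$ for $x\ge0$. In both cases $\lambda D\le1$ and $\lambda s\le\gamma(s)$ on $[0,D]$. Both trackers with indices $(i,k)$ receive the initial weight

$$\omega_{1}=2^{-k-(I-i)}+2^{-i-(2I-k)}.\tag{10}$$

The initial weights of the whole pool sum to at most $16$.

> **Algorithm 1: Anchored-OGD.**
> **Input:** $T$, $D$, $G$.
>
> Start every tracker $a$ from a point of $\mathcal U_1$, with weight $\omega_{1,a}$ given by (10). For $t=1,\dots,T$:
>
> 1. Apply $u_t=\sum_a\omega_{t,a}\lambda_av_{t,a}\big/\sum_a\omega_{t,a}\lambda_a$.
> 2. Observe $x_{t+1}$, recover $w_t$ from (1), and compute $h_t$.
> 3. Set $\omega_{t+1,a}=\omega_{t,a}\big(1+\frac{\lambda_a}{3}\langle h_t,u_t-v_{t,a}\rangle\big)$.
> 4. Compute $\mathcal U_{t+1}$ and update every tracker by (7)–(9).

A step uses one gradient, $O(\log^3T)$ projections, and $O(\log^2T)$ monotone scalar equations. For comparison, Safe-OGD uses one gradient and one projection.

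**Lemma 1 (Safety).** Algorithm 1 keeps $y_t$, $z_{t,j}$, $v_t$, and $u_t$ in $\mathcal U_t$. In particular, (2) holds at every step.

In the next two lemmas, fix a comparator and a tracker that uses one admissible triple on an interval $\mathcal T$ starting at step $\tau$. Write $d_t=\|y_t-u_t^\star\|$.

**Lemma 2 (Drift of the Anchor).** For every $t\in\mathcal T$,

$$\beta(d_{t+1}-d_t)+\tfrac14\phi(d_t)\le\beta\delta_t+2\phi(e_t).\tag{11}$$

**Lemma 3 (Regret of a Tracker).** Let $\Lambda=\sum_{t\in\mathcal T}(\beta\delta_t+2\phi(e_t))$. If $\lambda>0$ and $\lambda s\le\gamma(s)$ on $[0,D]$, then

$$\sum_{t\in\mathcal T}\Big(\langle h_t,v_t-u_t^\star\rangle+\frac\lambda3\|u_t-v_t\|^2\Big)\lesssim\beta(\rho+d_\tau)+|\mathcal T|\,\phi(\rho)+\Lambda.\tag{12}$$

The quadratic term on the left pays for aggregating the trackers.

### C. Extension to Linear Control Policies

Suppose the input is linear in a parameter $K$ from a compact convex set $\mathcal K$, as in $u_t=-Kx_t$ or $u_t=\sum_{i=1}^HK^{[i]}w_{t-i}$. Let $\mathcal K_t$ consist of the $K\in\mathcal K$ whose input lies in $\mathcal U_t$. This set is closed and convex, and we assume it is nonempty, as [1] also requires. The loss is convex in $K$.

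We run Algorithm 1 on the sets $\mathcal K_t$ with the Frobenius norm. The constants $D$ and $G$ now bound diameters and gradients in $K$. The proofs use only convexity and the Euclidean structure, so they apply unchanged.

## V. Dynamic Regret Analysis

The bounds involve the following quantities.

- $R_T=\sum_t\langle\nabla_t,u_t-u_t^\star\rangle$ is the linearized regret. By convexity, $\mathrm{Regret}_T\le R_T$.
- $C_T=\sum_{t<T}\|u^\star_{t+1}-u_t^\star\|$ is the path length.
- $P_T=\sum_t\delta_t$ is the total unforced motion. Since $\Pi_{t+1}$ is nonexpansive and fixes $u^\star_{t+1}$, we have $P_T\le C_T$.
- $\mathcal E_T=\inf_{\rho>0}\sum_t\big(\rho+e_t\log_2(2+e_t/\rho)\big)$ is the $L\log L$ norm of the distances.

Let $E=\sum_te_t$. Taking $\rho$ to be the mean, and then the root mean square, of the $e_t$ gives

$$E\le\mathcal E_T\le3E\log_2\frac{2DT}{E},\qquad \mathcal E_T\le3\sqrt{T\textstyle\sum_te_t^2}\le3DT.$$

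Expressions of the form $x\log(c/x)$ are read as $0$ at $x=0$.

**Theorem 1 (Dynamic Regret Bound of Algorithm 1).** Let Assumptions 1–3 hold.

(i) When Algorithm 1 chooses the inputs, it is safe, and against every comparator

$$\boxed{\ \mathrm{Regret}_T\le R_T\lesssim G\sqrt{(D+P_T)\,\mathcal E_T}\ }\tag{13}$$

Moreover, simultaneously for all $\beta,\rho>0$ and all $\lambda\in(0,1/D]$,

$$\frac{R_T}{G}\lesssim\beta(D+P_T)+\frac{T\rho}{\beta}+\sum_te_t\,\gamma_{\beta,\rho}(e_t),\tag{14}$$

$$\frac{R_T}{G}\lesssim\lambda\sum_te_t^2+\frac{\log T}{\lambda}+\Big(\frac{TP_T^2}{\lambda}\Big)^{1/3}.\tag{15}$$

(ii) When Algorithm 1 chooses policy parameters, the same statements hold against every sequence $K_t^\star\in\mathcal K_t$, with $e_t=\|K_t-K_t^\star\|_{\mathrm F}$ and $\delta_t=\|K^\star_{t+1}-\Pi_{\mathcal K_{t+1}}(K_t^\star)\|_{\mathrm F}$.

Since $\mathcal E_T\le3DT$, inequality (13) implies the baseline $O(\sqrt{T(1+P_T)})$, and hence the bound of [1]. It has strictly smaller order whenever the average distance $E/T$ tends to zero.

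*a) Dependency on $\mathcal E_T$.* Like $S_T$ in [1], the quantity $\mathcal E_T$ depends on the algorithm's own inputs. We therefore compare (14) with the guarantees that any other controller could offer. A scalar family suffices for this purpose. For $s\in(0,D]$, consider

$$x_{t+1}=u_t+w_t,\qquad |w_t|\le2D,\qquad c_t(x,u)=G|x|,\qquad \mathcal U_t=[0,s].\tag{16}$$

These sets arise from (5) with $\mathcal C_t=[0,s]$, $\mathcal S_t=[-5D,5D]$, and $\alpha=1$.

**Theorem 2 (Optimality among Distance Penalties).** Fix $T,D,G$, numbers $A\ge0$ and $\beta\ge1$, and a convex $\varphi:[0,D]\to[0,\infty)$ with $\varphi(0)=0$. Suppose that for each $s\in(0,D]$, some possibly randomized controller for (16) guarantees

$$\mathbb E\,\mathrm{Regret}_T\le G\Big(A+\beta C_T+\mathbb E\sum_t\varphi(e_t)\Big)\tag{17}$$

for all noise sequences and comparators. Then, on every instance satisfying Assumptions 1–3, Algorithm 1 guarantees

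$$\mathrm{Regret}_T\lesssim G\Big(A+\beta(D+P_T)+\sum_t\varphi(e_t)\Big).$$

The competing controller may be tuned to $A,\beta,\varphi$, and it faces only a fixed interval. Algorithm 1 knows none of these parameters and faces arbitrary moving sets.

**Remark 1 (Necessity of the Logarithm).** In (13), $\mathcal E_T$ cannot be replaced by $\sum_te_t$. A guarantee $\mathrm{Regret}_T\le\kappa G\sqrt{(D+C_T)\sum_te_t}$ on all instances forces $\kappa=\Omega(\sqrt{\log T})$.

*b) Dependency on Curvature.* Theorem 1 also gives bounds that do not involve the algorithm's inputs. For $q\ge2$ and $\mu>0$, call $c_t$ *$(q,\mu)$-uniformly convex* if

$$c_t(v)\ge c_t(u)+\langle\nabla,v-u\rangle+\mu\|v-u\|^q\quad\text{for all }u,v\in\mathcal U_t,\ \nabla\in\partial c_t(u).\tag{18}$$

**Corollary 1 (Curved Losses).** Suppose (18) holds at all but at most $B\le T$ steps. Without knowing $q$, $\mu$, or $B$, Algorithm 1 achieves against every comparator

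$$\mathrm{Regret}_T\lesssim\Big(\frac{G^{2q}\,T^{q-1}(D+P_T)^q}{\mu}\Big)^{\frac1{2q-1}}+G\sqrt{D(D+P_T)\,B\log\frac{2T}{B}}.\tag{19}$$

If $q=2$, $B=0$, and $\mu D\le G$, then also

$$\mathrm{Regret}_T\lesssim\frac{G^2}{\mu}\log T+\Big(\frac{G^4TP_T^2}{\mu}\Big)^{1/3}.\tag{20}$$

**Proposition 1 (Lower Bound for Curved Losses).** Let $q\ge2$ and $s=\frac18\big(G^2P/(\mu^2T)\big)^{1/(2q-1)}$. Suppose $P/T\le2s\le\min\{D,P\}$. For every controller, there are an instance with a fixed safe set satisfying (18) at every step, and a comparator with $P_T=C_T\le P$, such that

$$\mathbb E\,\mathrm{Regret}_T\gtrsim\big(G^{2q}T^{q-1}P^q/\mu\big)^{1/(2q-1)}.$$

For fixed $q,\mu,G,D$, the condition holds whenever $P\ge D$ and $P/T$ is below a constant. In this range, (19) with $B=0$ is minimax optimal up to a universal factor.

*c) Dependency on the Noise.* Now let the noise be random. Let $(\mathcal F_t)$ be a filtration such that $\mathcal U_t$ and $u_t$ are $\mathcal F_t$-measurable. Assume the losses are integrable, and put $\bar c_t(u)=\mathbb E[c_t(u)\mid\mathcal F_t]$.

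**Corollary 2 (Best of Both Worlds).** Let $u_t^\star$ be an $\mathcal F_t$-measurable minimizer of $\bar c_t$ over $\mathcal U_t$, and let $q\ge2$ and $\mu>0$. Suppose that almost surely, at all but at most $B\le T$ steps,

$$\bar c_t(u)-\bar c_t(u_t^\star)\ge\mu\|u-u_t^\star\|^q\quad\text{for all }u\in\mathcal U_t.$$

Then $\mathbb E\,\mathrm{Regret}_T$ satisfies (19), with $\mathbb EP_T$ in place of $P_T$.

## VI. Analytical Examples

Both examples use $x_{t+1}=u_t+w_t$, with $\alpha=1$ and state constraints wide enough that $\mathcal U_t=\mathcal C_t$.

### A. An Oscillating Safe Set

**Setup.** Let $c_t=\|x_{t+1}\|^2$ in two dimensions, with arbitrary bounded noise. Let $\mathcal U_t=[1,2]\times[-1,1]$ for odd $t$, and $\mathcal U_t=[-2,-1]\times[-1,1]$ for even $t$.

**Results.** Every comparator has $C_T\ge2(T-1)$, so the bounds in terms of $C_T$ are at least linear. For $u_t^\star=((-1)^{t+1},b_t)$ we have $P_T=\sum_{t<T}|b_{t+1}-b_t|$. When $P_T=\sqrt T$, the baseline gives $O(T^{3/4})$, whereas (20) gives $O(T^{2/3})$.

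### B. Curvature Created by the Noise

**Setup.** Let $c_t=|x_{t+1}|$, and let the $\mathcal U_t$ be arbitrary closed subintervals of $[-1,1]$. Outside a fixed unknown set of $B$ steps, let $w_t=b_t+\xi_t$. Here $b_t\in[-1,1]$ is an unknown deterministic drift, and $\xi_t$ is uniform on $[-2,2]$ and independent of the past. At the other $B$ steps, $w_t\in[-3,3]$ is arbitrary.

**Results.** The losses are piecewise linear, so the results for curved losses in [5]–[8] do not apply. At the stochastic steps, however, $\bar c_t(u)=1+(u+b_t)^2/4$. With $P=\mathbb EP_T$, Corollary 2 bounds the expected regret by

$$O\Big(T^{1/3}(1+P)^{2/3}+\sqrt{(1+P)B\log(2T/B)}\Big).$$

## VII. Conclusion

**Summary.** In the setting of [1], the horizon in the dynamic regret bound can be replaced by the $L\log L$ norm of the distances to the comparator, while only unforced motion is charged (Theorem 1). The resulting trade-off is optimal among convex distance penalties (Theorem 2). It yields minimax rates for all degrees $q\ge2$ of uniform convexity, and a guarantee under mixed noise.

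**Future work.** We do not know whether these bounds are attainable with one projection per step. Also, quadratic losses are usually not uniformly convex in a feedback gain. Fast rates for gains would call for a version of Theorem 1 that measures distance only along the gradients.

## Appendix

### A. Proof of Theorem 1

We prove part (i). Part (ii) is the same argument in parameter space.

**Step 1: Aggregation.** The definition of $u_t$ gives $\sum_a\omega_{t,a}\lambda_a(u_t-v_{t,a})=0$. Hence the total weight is constant, and $\omega_{T+1,a}\le16$. Each update factor has the form $1+x$ with $|x|\le\lambda_aD/3\le1/3$, and $\ln(1+x)\ge x-x^2$ on this range. Taking logarithms, and adding $\sum_t\langle h_t,v_{t,a}-u_t^\star\rangle$, gives for every tracker $a$

$$\frac{R_T}G\le\frac3{\lambda_a}\ln\frac{16}{\omega_{1,a}}+\sum_t\Big(\langle h_t,v_{t,a}-u_t^\star\rangle+\frac{\lambda_a}3\|u_t-v_{t,a}\|^2\Big).\tag{21}$$

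**Step 2: Inequality (14) on the grid.** Take the logarithmic tracker with $\beta=2^i$ and $\rho=2^{-k}D$. We have $\rho,d_1\le D$ and $\phi(\rho)\le2\rho/\beta$. So Lemma 3 bounds the sum in (21) by a constant times the right side of (14).

For the other term, note that $\gamma(D)\ge\min\{1,(k+1)/(2\beta)\}$, and that $n\le2^n$ for every integer $n$.

If $2\beta\ge k+1$, the first summand of (10) gives

$$\ln(16/\omega_1)\le4+k+(I-i)\le4+2k+2^{2(I-i)-k}.$$

Since $\lambda^{-1}\le2\beta D/(k+1)$ and $4^I<4T$, we obtain $\lambda^{-1}\ln(16/\omega_1)\le8\beta D+8T\rho/\beta$.

If $2\beta<k+1$, then $\lambda^{-1}=D$. The second summand of (10) gives

$$\ln(16/\omega_1)\le4+i+(2I-k)\le4+2i+2^{2I-k-i},$$

so $\lambda^{-1}\ln(16/\omega_1)\le4\beta D+4T\rho/\beta$. This proves (14) on the grid.

**Step 3: Inequality (14) in general.** If $\beta\le1$, then $\gamma_{\beta,\rho}\equiv1$, and (14) follows from $R_T\le G\sum_te_t$. If $\beta\ge\sqrt T$, the grid point $(i,k)=(I,0)$ gives $R_T/G\lesssim\sqrt T(D+P_T)\le\beta(D+P_T)$.

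Otherwise, choose a grid value $\beta'\in[\beta,2\beta)$.

- If $\rho\ge D$, use $\rho'=D$. The last two terms of the grid bound total at most $3TD/\beta\le3T\rho/\beta$.
- If $\rho<D$, use the least grid value $\rho'\ge\rho$. Then $\gamma_{\beta',\rho'}\le\gamma_{\beta,\rho}$. Also $\rho'\le2\rho+D/T$, so $T\rho'/\beta'\le2T\rho/\beta+\beta D$.

This proves (14). Dropping the cap in (6), and taking the infimum over $\rho$ and then over $\beta$, gives (13).

**Step 4: Inequality (15).** Take the quadratic tracker $(i,k)$, with rate $\lambda$. For each epoch $m$ that occurs, let $\tau_m$ be its first step, $n_m$ its length, and $\Lambda_m$ the quantity in Lemma 3. Put $X_m=2^md_{\tau_m}$. In epoch $m$,

$$\beta\rho=\frac1\lambda,\qquad\phi(\rho)\le\frac{2\cdot4^{-m}}\lambda,\qquad\phi(e)\le2^{-m}e+\lambda e^2\le2\lambda e^2+\frac{4^{-m}}{4\lambda}.$$

Moreover, $\sum_mn_m4^{-m}\le16i+T4^{-i}$.

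Suppose epoch $m$ is followed by another. Summing (11) from any step $t$ of epoch $m$ to the end of that epoch gives $2^md_{\tau_{m+1}}\le2^md_t+\Lambda_m$. Summing (11) over the whole epoch gives $\sum_t\phi(d_t)\le4(X_m+\Lambda_m)$. Since $d_t\le2^m\phi(d_t)$ and $n_m=16\cdot4^m$, averaging over $t$ yields

$$X_{m+1}\le2\big(\tfrac14(X_m+\Lambda_m)+\Lambda_m\big)=\tfrac12X_m+\tfrac52\Lambda_m.$$

Therefore $\sum_mX_m\le2D+5\sum_m\Lambda_m$.

Apply Lemma 3 in each epoch and substitute into (21). Using $D\le1/\lambda$ and $\ln(16/\omega_1)\lesssim\log T$, we get

$$\frac{R_T}G\lesssim\lambda\sum_te_t^2+2^iP_T+\frac{\log T+T4^{-i}}\lambda.$$

Choose the largest $i\le I$ with $8^i\lambda P_T\le T$. It exists because $\lambda P_T\le T$. Then $2^iP_T\le(TP_T^2/\lambda)^{1/3}$. If $i=I$, then $T4^{-i}\le1$. Otherwise $T4^{-i}/\lambda\le4(TP_T^2/\lambda)^{1/3}$. This proves (15) for the grid values of $\lambda$.

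Every $\lambda\in[1/(DT),1/D]$ is within a factor two of a grid value. For $\lambda<1/(DT)$, inequality (15) follows from $R_T/G\le DT<1/\lambda$. ∎

### B. Proof of Theorem 2 and Remark 1

Increasing $\beta$ preserves (17), so at the cost of a constant we may assume $\beta\ge16$. Put $\rho=\beta(A+\beta D)/T$. We claim that

$$s\,\gamma_{\beta,\rho}(s)\lesssim\varphi(s)+\rho/\beta\qquad\text{for all }s\in[0,D].\tag{22}$$

Since $T\rho/\beta=A+\beta D$, substituting (22) into (14) proves the theorem.

The claim is immediate if $s\le4\rho$ or $\varphi(s)\ge s/16$, so assume neither holds. Then $D>4\rho\ge4\beta^2D/T$, that is, $T>4\beta^2$. Define

$$a=\frac{\varphi(s)}s+\frac1\beta\in\Big[\frac1\beta,\frac18\Big],\qquad n=\Big\lceil\frac{3\beta}a\Big\rceil\le\frac{4\beta}a\le4\beta^2<T.$$

**The instance.** In (16), let $w_t=2D\sigma_t$, where the $\sigma_t$ are independent signs with mean $a$. Then $c_t(u)=G(2D+\sigma_tu)$ on $[0,s]$.

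Form $\lfloor T/n\rfloor$ disjoint blocks of $n$ consecutive steps. Call a block *favorable* if its signs sum to at most $-2an$. Let $p$ be the probability of this event, and let $N$ count the favorable blocks. Set $u_t^\star=s$ on favorable blocks and $u_t^\star=0$ elsewhere. Then $C_T\le2sN$.

Convexity of $\varphi$ gives $\varphi(e_t)\le ae_t\le a(u_t+u_t^\star)$. Hence

$$\frac{\mathrm{Regret}_T}G-\sum_t\varphi(e_t)-\beta C_T\ \ge\ \sum_t(\sigma_t-a)u_t+N(an-2\beta)s.$$

The sum on the right has mean zero, because $u_t$ is independent of $\sigma_t$. Also $an\ge3\beta$. Averaging (17) over the noise therefore gives

$$A\ge\beta sp\lfloor T/n\rfloor\ge\frac{spT}{8\beta},\qquad\text{and so}\qquad \frac s\rho\le\frac8p.$$

**The probability of a favorable block.** Consider a second law, under which the signs are independent with mean $-3a$. By Chebyshev's inequality, a block is then favorable with probability at least $1-1/(a^2n)\ge2/3$. Under the original law, the likelihood ratio of a block has second moment

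$$\Big(1+\frac{16a^2}{1-a^2}\Big)^n\le e^{17a^2n}\le e^{68\beta a}.$$

The Cauchy–Schwarz inequality gives $p\ge\frac49e^{-68\beta a}$. It follows that

$$\ln(s/\rho)\le71+68\,\beta\varphi(s)/s.$$

If $\ln(s/\rho)\le142$, the left side of (22) is at most a universal constant times $\rho/\beta$. Otherwise $\ln(s/\rho)\le136\,\beta\varphi(s)/s$, and the left side is at most a universal constant times $\varphi(s)$. This proves (22).

**Remark 1.** Let $\beta=T^{1/4}\ge16$. By the AM–GM inequality, the guarantee in the remark implies (17) with $A=\beta D$ and $\varphi(s)=\kappa^2s/(4\beta)$. Then $\rho=2D/\sqrt T$, and (22) at $s=D$ gives $\log T\lesssim\kappa^2+1$. ∎

### C. Proof of Corollaries 1 and 2

Let $Z$ be the sum of $e_t^q$ over the steps at which the curvature or growth condition holds. In the definition of $\mathcal E_T$, take $\rho=\rho_1+\rho_2$, where $\rho_1=(Z/T)^{1/q}$ and $\rho_2=DB/T$. If both vanish, then $\mathcal E_T=0$.

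Over the steps counted in $Z$, the terms $e_t\log_2(2+e_t/\rho)$ sum to at most $\sum(e_t+e_t^2/\rho)\le2T\rho_1$, by the power mean inequality. Over the other steps they sum to at most $DB\log_2(2+T/B)$. Thus

$$\mathcal E_T\le3T^{1-1/q}Z^{1/q}+3DB\log_2(2T/B).\tag{23}$$

By (13), we have $R_T\le aZ^{1/(2q)}+b$. Here $a$ is a universal multiple of $G\sqrt{(D+P_T)T^{1-1/q}}$, and $b$ is a universal multiple of the second term of (19). For all $Z\ge0$,

$$aZ^{1/(2q)}-\mu Z\le(a^{2q}/\mu)^{1/(2q-1)},\tag{24}$$

because the left side is positive only when $Z^{1/(2q)}<(a/\mu)^{1/(2q-1)}$.

Under (18), $\mathrm{Regret}_T\le R_T-\mu Z$, so (24) gives (19). The constant is universal because $2q/(2q-1)\le4/3$.

For (20), let $c_0\ge1$ be the constant in (15), and take $\lambda=\mu/(c_0G)\le1/D$. The term $c_0G\lambda\sum_te_t^2$ then cancels against $-\mu Z$.

For Corollary 2, let $X=\mathbb E\,\mathrm{Regret}_T$. Conditioning on $\mathcal F_t$ and using the minimality of $u_t^\star$ gives $X\ge\mu\,\mathbb EZ$. By (13), (23), and the Cauchy–Schwarz and Jensen inequalities, $X\le a(\mathbb EZ)^{1/(2q)}+b$, where $a$ and $b$ now contain $\mathbb EP_T$. Hence

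$$X=2X-X\le2a(\mathbb EZ)^{1/(2q)}-\mu\,\mathbb EZ+2b,$$

and (24) completes the proof. ∎

### D. Proof of Proposition 1

We adapt the block construction of [4]. Use the dynamics in (16), with $\mathcal U_t=[-s,s]$ and the loss $\frac G2|x|+\mu'|u|^q$, where $\mu'=2^{q-2}\mu$. Let $w_t=2D\sigma_t$ for independent uniform signs. Up to an additive constant,

$$c_t(u)=\tfrac G2\sigma_tu+\mu'|u|^q.$$

Integrating the inequality $(|a|^{q-2}a-|b|^{q-2}b)(a-b)\ge2^{2-q}|a-b|^q$ along a segment gives (18).

Let $n=\lceil2sT/P\rceil$. The hypotheses give $n\le\min\{T,4sT/P\}$. By the choice of $s$,

$$\mu's^{q-1}\sqrt n\le2^{1/2-2q}G\le G/8.$$

In particular, the gradients are bounded by $G/2+q2^{1/2-2q}G\le G$.

On each of $\lfloor T/n\rfloor$ consecutive blocks of length $n$, let $u_t^\star=-s\,\mathrm{sign}(\sum_{\text{block}}\sigma_t)$. Let $u_t^\star=0$ afterwards. Then $C_T\le2sT/n\le P$.

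Any controller has nonnegative expected loss. Khintchine's inequality gives $\mathbb E|\sum_{\text{block}}\sigma_t|\ge\sqrt{n/2}$. So the comparator's expected loss on a block is at most

$$-\tfrac G2s\sqrt{n/2}+\mu's^qn\le-Gs\sqrt n/5.$$

The expected regret is therefore at least $GsT/(10\sqrt n)\ge G\sqrt{sTP}/20$. Substituting the value of $s$ gives the stated bound. Some fixed sign sequence achieves at least this average. ∎

### E. Proof of Lemma 1

We argue by induction on $t$. The anchor lies in $\mathcal U_t$ by (7). In (8), the projection onto the ball moves a point of $\mathcal U_{t+1}$ along the segment toward $y_{t+1}\in\mathcal U_{t+1}$, so the result stays in $\mathcal U_{t+1}$. The weights remain positive, since their update factors are at least $2/3$. Thus $v_t$ and $u_t$ are convex combinations of points of $\mathcal U_t$. Safety follows from (5). ∎

### F. Proof of Lemma 2

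Concavity and positivity give $\gamma(2s)\le2\gamma(s)$, and so $\phi(2s)\le4\phi(s)$.

Write $d=d_t$, $e=e_t$, and $s=\|u_t-y_t\|$. Since $\gamma(s)/\beta\le1$ and $\Pi_{t+1}$ is nonexpansive,

$$d_{t+1}\le\Big(1-\frac{\gamma(s)}\beta\Big)d+\frac{\gamma(s)}\beta e+\delta_t.$$

It remains to show that $\gamma(s)(e-d)+\phi(d)/4\le2\phi(e)$. There are three cases.

- If $d\ge2e$, then $s\ge d-e\ge d/2$ and $\gamma(s)\ge\gamma(d)/2$. The left side is at most $0$.
- If $e<d<2e$, the left side is at most $\phi(2e)/4\le\phi(e)$.
- If $d\le e$, then $s\le2e$. The left side is at most $2\gamma(e)(e-d)+\gamma(e)d/4\le2\phi(e)$. ∎

### G. Proof of Lemma 3

All sums over $t$ are over $\mathcal T$. Lemma 2 gives

$$\beta\sum_t[d_{t+1}-d_t]_+\le\Lambda,\qquad\sum_t\phi(d_t)\le4(\beta d_\tau+\Lambda).\tag{25}$$

Admissibility gives $\gamma\ge1/\beta$. Since $J\le\beta$, it also gives $\gamma(r_j)\ge(j+1)/(2\beta)$ for $j\le J$.

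**Step 1: A slowly changing sequence of radii.** For $\theta\in[1/2,1]$, let $j_t$ be the least $j<J$ with $d_t\le\theta r_j$. If there is none, let $j_t=J$. Then

$$r_{j_t}=\rho+\sum_{j<J}r_j\mathbf 1\{d_t>\theta r_j\},\qquad r_{j_t}\le\max\{\rho,4d_t\}.$$

If $\theta$ is uniform on $[1/2,1]$, then $\theta r_j$ has density $2/r_j$ on $[r_j/2,r_j]$. These intervals have disjoint interiors, so

$$\mathbb E_\theta[r_{j_{t+1}}-r_{j_t}]_+\le2[d_{t+1}-d_t]_+.$$

By (25), we can fix a value of $\theta$ for which the total upward variation $U$ of $r_{j_t}$ satisfies $\beta U\le2\Lambda$. This choice is made only in the analysis.

A *run* is a maximal subinterval of $\mathcal T$ on which $j_t$ is constant. Let $Y$ be the sum of the radii of all runs, so $Y\ge\rho$. After an upward change, the new radius is at most twice the increase. After a downward change, it is at most the decrease. The decreases total at most $r_{j_\tau}+U$, so $Y\le2r_{j_\tau}+3U$. We conclude that

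$$\beta Y\le2\beta\rho+8\beta d_\tau+6\Lambda,\qquad\phi_{j_t}\le\phi(\rho)+16\phi(d_t).\tag{26}$$

**Step 2: The points $z_{t,j_t}$ compete with the comparator.** Consider a run with index $j$.

Suppose first that $j<J$ or $r_J\ge D$. Then $d_t\le r_j$ throughout the run, so $b_t:=\|z_{t,j}-u_t^\star\|\le2r_j$. With $b_t'=\|z_{t,j}-r_jh_t/\beta-u_t^\star\|$, expanding the square gives

$$\langle h_t,z_{t,j}-u_t^\star\rangle\le\frac\beta{2r_j}\big(b_t^2-b_t'^2\big)+\frac{r_j}{2\beta}.$$

If $t+1$ is in the same run, then $u^\star_{t+1}\in\mathcal B(y_{t+1},r_j)$. Nonexpansiveness of both projections in (8) gives $b_{t+1}\le b_t'+\delta_t$. Hence $b_{t+1}^2-b_t'^2\le2b_{t+1}\delta_t\le4r_j\delta_t$. Telescoping, and using $r_j/\beta\le\phi_j$, shows that the run contributes at most

$$2\beta r_j+\sum_{t\in\text{run}}(2\beta\delta_t+\phi_j).$$

In the remaining case $j=J=\beta$, so $\gamma=1$ on $[r_J,\infty)$. Then, at every step of the run,

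$$\langle h_t,z_{t,J}-u_t^\star\rangle\le r_J+d_t\le2\phi_J+\phi(d_t).$$

Summing over all runs,

$$\sum_t\langle h_t,z_{t,j_t}-u_t^\star\rangle\le2\beta Y+2\Lambda+\sum_t\big(2\phi_{j_t}+\phi(d_t)\big).\tag{27}$$

**Step 3: The proposal $v_t$ competes with $z_{t,j_t}$.** For probability vectors $\xi$ and $p$, define the Bregman divergence

$$\Delta(\xi,p)=\sum_j\frac1{\eta_j}\Big((\xi_j+\pi_j)\ln\frac{\xi_j+\pi_j}{p_j+\pi_j}-\xi_j+p_j\Big).$$

By (9),

$$\ell_{t,j}+\frac1{\eta_j}\ln\frac{p_{t+1,j}+\pi_j}{p_{t,j}+\pi_j}\ge\nu_t,$$

with equality when $p_{t+1,j}>0$. The three-point identity therefore gives, for every $\xi$,

$$\langle\ell_t,p_{t+1}-\xi\rangle\le\Delta(\xi,p_t)-\Delta(\xi,p_{t+1})-\Delta(p_{t+1},p_t).$$

Since $|\ell_{t,j}|\le3r_j$, we have $\eta_j|\ell_{t,j}|\le1/3$ and $\eta_j\ell_{t,j}^2\le\phi_j$. Maximizing over each coordinate $p_{t+1,j}>-\pi_j$ separately, and using $e^{-x}-1+x\le x^2$ for $|x|\le1$, gives

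$$\langle\ell_t,p_t-p_{t+1}\rangle-\Delta(p_{t+1},p_t)\le\sum_j\frac{p_{t,j}+\pi_j}{\eta_j}\big(e^{-\eta_j\ell_{t,j}}-1+\eta_j\ell_{t,j}\big)\le\sum_jp_{t,j}\phi_j+2\phi_0.$$

The last step also uses $\pi_j\phi_j\le2^{-j}\phi_0$.

Let $\xi$ be the $j_t$-th unit vector, and define

$$F(p)=\sum_j\eta_j^{-1}\big(p_j-\pi_j\ln(1+p_j/\pi_j)\big)\ge0.$$

Then

$$\Delta(\xi,p_t)-\Delta(\xi,p_{t+1})=\frac1{\eta_{j_t}}\ln\frac{p_{t+1,j_t}+\pi_{j_t}}{p_{t,j_t}+\pi_{j_t}}+F(p_t)-F(p_{t+1}).$$

The $F$ terms telescope to at most $F(p_\tau)\le1/\eta_0\le9\beta\rho$. On a run with index $j$, the logarithms telescope to at most

$$\frac{\ln(1+8^j)}{\eta_j}\le\frac{18\beta r_j}{j+1}(3j+1)\ln2\le38\beta r_j.$$

Finally, $\langle\ell_t,p_t-\xi\rangle=\langle h_t,v_t-z_{t,j_t}\rangle+2\sum_jp_{t,j}\phi_j-2\phi_{j_t}$. Combining these facts with $\rho\le Y$ and $\phi_0\le\phi_{j_t}$ yields

$$\sum_t\Big(\langle h_t,v_t-z_{t,j_t}\rangle+\sum_jp_{t,j}\phi_j\Big)\le47\beta Y+4\sum_t\phi_{j_t}.\tag{28}$$

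**Step 4: Conclusion.** The distances $e_t$, $d_t$, and $\|z_{t,j}-y_t\|$ are at most $D$, and $\lambda s^2\le\phi(s)$ on $[0,D]$. By the triangle and Jensen inequalities,

$$\frac\lambda3\|u_t-v_t\|^2\le\lambda\Big(e_t^2+d_t^2+\sum_jp_{t,j}\|z_{t,j}-y_t\|^2\Big)\le\phi(e_t)+\phi(d_t)+\sum_jp_{t,j}\phi_j.$$

Together with (27) and (28), this bounds the left side of (12) by

$$49\beta Y+3\Lambda+\sum_t\big(6\phi_{j_t}+2\phi(d_t)\big).$$

Substituting (26), and then (25), proves (12). ∎
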